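# REMOVING CRITICAL SOLUTIONS: A UNIVERSAL REFORMULATION OF POLYNOMIAL AND ANALYTIC SYSTEMS WITH A LIPSCHITZIAN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Newton-type methods converge fast near noncritical solutions, that is, where a Lipschitzian error bound holds, but they are often attracted by critical ones. We show that criticality can be removed by reformulation. To a system of $q$ equations in $p$ unknowns we append, in $k$ successive stages, the Lagrange systems of auxiliary least-squares problems. The construction is a fixed formula without rank decisions, and it neither loses nor creates solutions. For polynomial systems there is a $k$, depending only on $p$, $q$, and the degree, for which the extended system has no critical solutions at all. If the system is solvable, the extended residual, multiplied by a fixed weight, satisfies a Lipschitzian error bound on the whole space. For real-analytic systems the same holds over any bounded set of the original unknowns, with $k$ depending on the system and the set. When the new unknowns are initialized by an explicit function of the original ones, the Levenberg–Marquardt and LP-Newton methods converge quadratically from every point of a bounded set at which the residual is small enough. The price is size: each stage multiplies it by $2p+1$. For Karush–Kuhn–Tucker systems with twice continuously differentiable data, one stage of quadratic size suffices at points satisfying the second-order sufficient condition, without constraint qualifications or strict complementarity.

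**Key words.** critical solutions, critical multipliers, error bound, degenerate constraints, deflation, Levenberg–Marquardt method, LP-Newton method

**AMS subject classifications.** 65H10, 65K05, 90C30, 90C33

## 1. Introduction.

The local theory of Newton-type methods for problems with nonisolated solutions rests on the Lipschitzian error bound. It yields quadratic convergence of the Levenberg–Marquardt (LM) method [21] and of the LP-Newton (LP-N) method [4]; see also [22]. Solutions at which it fails are called critical [13], the main examples being solutions of Lagrange systems with critical multipliers [15, section 7.1]. Critical solutions can attract these methods from large sets of starting points, and convergence is then slow [12]. For general analytic systems only Hölderian error bounds are available [20], and their exponents can be arbitrarily small.

Fischer, Izmailov, and Scheck [5] looked for a remedy that does not depend on the method being used. They replace the dual iterate by the multiplier of an auxiliary quadratic program. Under 2-regularity and a further second-order condition, they prove that this estimate avoids a given critical multiplier when the primal iterate lies in a certain cone. They leave open a justification on a full neighborhood, globalization, and the treatment of inequality constraints. Moreover, avoiding critical solutions can only help when noncritical ones exist.

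Another line of work changes the equations. Deflation adds equations expressing the rank deficiency of the Jacobian at the solution of interest [2, 7, 8, 17, 19], and it extends to nonisolated solutions [9]. A related device for optimization problems appears in [14], and a recent path-following alternative for corank one in [16]. A deflated system is built for one sequence of ranks, which must be known or identified numerically, and in general it discards other solutions. The construction in [18] keeps all solutions and needs no ranks, but the resulting system may still have critical solutions.

In this paper, we show that a single formula keeps all solutions and makes all of them noncritical. The idea is to regard the multipliers of auxiliary programs like that in [5] as additional *unknowns*. The equations defining them are always solvable, so they impose nothing on the original variables. Nevertheless, near any particular solution they enforce exactly the rank condition valid there. Repeating the construction removes every critical solution of a polynomial system, and gives a global error bound resembling Hoffman's bound [10] for linear systems. For analytic systems this holds over bounded sets. Thus, for these classes, the error bound assumption can always be met by rewriting the problem.

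The chain of ideals used in the proofs goes back to Boardman [1], and its stabilization at a given point underlies [9]. The scalar case $s^2a=s$ of the appended equations is the classical definition of a von Neumann regular element. For an individual system, some smooth reformulation could also be obtained by first computing a stratification of its solution set. What is new, to our knowledge, is a reformulation that requires no such analysis and works at all solutions at once, together with its global error bound. The extended system can be very large, and we do not claim that the general construction is computationally efficient.

Section 2 fixes the setting. Section 3 contains the construction and the main result, Theorem 3.4. In section 4, the new unknowns are initialized by a function of the original ones, which gives quadratic convergence on full neighborhoods and a globalization. Section 5 gives a small reformulation for optimization problems with equality and inequality constraints. Section 6 shows that two features of the construction are unavoidable, and that selecting a noncritical multiplier is NP-hard in the presence of inequalities. Section 7 concludes the paper.

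## 2. Problem setting and preliminaries.

We consider the equation

$$\Phi(u)=0, \tag{2.1}$$

where $\Phi:\mathbb R^p\to\mathbb R^q$ is at least continuously differentiable, and denote its solution set by $S$. A solution $\bar u$ is *noncritical* if

$$\operatorname{dist}(u,S)=O(\|\Phi(u)\|)\quad\text{as } u\to\bar u, \tag{2.2}$$

and *critical* otherwise. See [13] for an equivalent geometric definition.

The main source of examples is the problem

$$\underset{x}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0, \tag{2.3}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $g:\mathbb R^n\to\mathbb R^m$. Its Lagrangian is $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. Let $\circ$ denote the componentwise product. With $\mu=v\circ v$, the Karush–Kuhn–Tucker (KKT) conditions take the form (2.1):

$$\frac{\partial L}{\partial x}(x,\lambda,v\circ v)=0,\quad h(x)=0,\quad g(x)+s\circ s=0,\quad s\circ v=0. \tag{2.4}$$

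Systems of inequalities and complementarity problems can be written as equations in the same way. If $m=0$ and $\bar x$ is an isolated stationary point, then $(\bar x,\bar\lambda)$ is a critical solution of (2.4) exactly when $\bar\lambda$ is a critical multiplier [15, Proposition 1.43].

We shall use two known facts.

**(F1)** The ring of germs of real-analytic functions along a closed ball in $\mathbb R^p$ is Noetherian [6].

**(F2)** Suppose that the graph of $\kappa:(0,\infty)\to\mathbb R$ is described by a first-order formula over the reals involving polynomials, inequalities, and analytic functions restricted to compact boxes. Then $|\kappa(t)|\le t^\sigma$ for some $\sigma$ and all large $t$ [3].

Throughout, analytic means real-analytic. Norms are Euclidean, and matrix unknowns carry the Frobenius norm. By $[F_1,F_2,\dots]$ we denote the ideal generated by all entries of $F_1,F_2,\dots$ in the ring of analytic germs at the point under consideration. Functions of $u$ are also regarded as functions of any larger set of variables containing $u$. Blocks of size zero are allowed.

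## 3. Removing critical solutions.

Put $w_0=u$, $\Phi_0=\Phi$, $p_0=p$, and $q_0=q$. Suppose that $\Phi_j:\mathbb R^{p_j}\to\mathbb R^{q_j}$ has been defined, with argument $w_j=(u,z_1,\dots,z_j)$. Let $E_j$ be the matrix with $E_jw_j=u$. For each of the $p$ coordinate vectors $e\in\mathbb R^p$, consider the problem

$$\underset{\xi}{\text{minimize}}\quad \frac12\|E_j\xi-e\|^2\quad\text{subject to}\quad\Phi_j'(w_j)\xi=0. \tag{3.1}$$

For $j=0$ and $u\in S$, this is the auxiliary program of [5], with $\Phi$ as the constraint mapping and $-e$ in place of the gradient of the objective. Written side by side, the Lagrange systems of these $p$ problems read $M_j(w_j)z_{j+1}=B_j$, where

$$M_j(w_j)=\begin{pmatrix}E_j^\top E_j&\Phi_j'(w_j)^\top\\ \Phi_j'(w_j)&0\end{pmatrix},\qquad z_{j+1}=\begin{pmatrix}X\\Y\end{pmatrix},\qquad B_j=\begin{pmatrix}E_j^\top\\0\end{pmatrix}, \tag{3.2}$$

with $X\in\mathbb R^{p_j\times p}$ and $Y\in\mathbb R^{q_j\times p}$. We define

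$$\Phi_{j+1}(w_j,z_{j+1})=\bigl(\Phi_j(w_j),\ M_j(w_j)z_{j+1}-B_j\bigr). \tag{3.3}$$

The proposed reformulation of (2.1) is the equation $\Phi_k(w)=0$, where $w=(u,z)$ and $z=(z_1,\dots,z_k)$. Its solution set is denoted by $S_k$. The mapping $\Phi_k$ is a fixed polynomial in $z$ and in the derivatives of $\Phi$ up to order $k$. Its dimensions satisfy

$$p_k+q_k=(2p+1)^k(p+q),\qquad p_k-q_k=p-q.$$

The following observations remain true when $\Phi_j'(w_j)$ in (3.2) is replaced by an arbitrary matrix $A$ of the same size. The system $M_jz_{j+1}=B_j$ is solvable, since (3.1) is a least-squares problem over a subspace. For each of its solutions, $E_jX$ is the orthogonal projector onto $E_j\ker A$. Finally,

$$\ker M_j=(\ker A\cap\ker E_j)\times\ker A^\top. \tag{3.4}$$

Indeed, $E_j^\top E_j\xi+A^\top y=0$ and $A\xi=0$ imply $\|E_j\xi\|^2=0$.

By solvability, the reformulation is exact for every $k$:

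$$S=\{u\mid (u,z)\in S_k\text{ for some }z\}. \tag{3.5}$$

We first explain the mechanism in the simplest situation.

### 3.1. Fully degenerate case.

Let $\bar u\in S$ and $\Phi'(\bar u)=0$. The equations of the first stage are

$$X+\Phi'(u)^\top Y=I,\qquad \Phi'(u)X=0.$$

Every solution $(\bar u,\bar X,\bar Y)$ has $\bar X=I$. Near such a solution $X$ is invertible, and therefore

$$\|\Phi'(u)\|=O(\|\Phi_1(u,X,Y)\|).$$

Hence the new equations act locally as the condition $\Phi'(u)=0$, although they can be satisfied at every $u$.

*Example* 3.1. For the problem of minimizing $x^2$ subject to $x^2=0$, considered in [5], we have $\Phi(x,\lambda)=(2x(1+\lambda),\,x^2)$ and $S=\{0\}\times\mathbb R$. The only critical solution is $(0,-1)$, and $\Phi'$ vanishes there. Near the solutions of $\Phi_1=0$ lying over it, we obtain $|x|+|1+\lambda|=O(\|\Phi_1\|)$.

Over $(0,\lambda)$ with $\lambda\ne-1$, the new equations give $Y_{11}=1/(2(1+\lambda))$. Thus $S_1$ consists of three disjoint closed manifolds, lying over $\lambda<-1$, $\lambda=-1$, and $\lambda>-1$. The critical solution has been separated from its neighbors and has acquired regular equations of its own.

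### 3.2. General case.

Let $\Phi$ be analytic, and let $\bar u\in S$. Consider an ideal $\mathcal I=[F]$ of germs at $\bar u$, where $F$ is a finite list of functions vanishing at $\bar u$. The *rank* of $\mathcal I$ is $r=\operatorname{rank}F'(\bar u)$. Following [1], let $\Delta\mathcal I$ be generated by $F$ and all minors of order $r+1$ of $F'$. All these functions vanish at $\bar u$. By the product rule and the Cauchy–Binet formula, $r$ and $\Delta\mathcal I$ depend neither on the generators nor on the coordinates.

Choose $r$ elements $\alpha=(\alpha_1,\dots,\alpha_r)$ of $\mathcal I$ with independent gradients, and complete them to analytic coordinates $(\alpha,\beta)$ centered at $\bar u$. Let $\varphi(\beta)$ be the restriction of $F$ to $\alpha=0$. Then

$$\mathcal I=[\alpha,\varphi(\beta)],\qquad \varphi'(0)=0,\qquad \Delta\mathcal I=[\alpha,\varphi(\beta),\varphi'(\beta)]. \tag{3.6}$$

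Call $\mathcal I$ *regular* if $\varphi\equiv0$. If $\varphi\not\equiv0$, then some entry of $\varphi'$ vanishes to a lower order than every component of $\varphi$, and so it does not belong to $\mathcal I$. Consequently,

$$\Delta\mathcal I=\mathcal I\quad\Longleftrightarrow\quad\mathcal I\text{ is regular}. \tag{3.7}$$

Set $\mathcal I_0(\bar u)=[\Phi]$ and $\mathcal I_{j+1}(\bar u)=\Delta\mathcal I_j(\bar u)$. These ideals depend on the ranks at $\bar u$, while $\Phi_j$ does not. The key lemma says that $\Phi_j$ reproduces them anyway, at every one of its zeros.

**Lemma 3.2.** *Let $\Phi$ be analytic, let $j\ge0$, and let $\bar w=(\bar u,\bar z)\in S_j$. Then there is an analytic mapping $\eta$, defined near $\bar w$, such that $\eta(\bar w)=0$, the matrix $\frac{\partial\eta}{\partial z}(\bar w)$ has full row rank, and*

$$[\Phi_j]=[\mathcal I_j(\bar u),\eta]. \tag{3.8}$$

*Moreover, the rank of $M_j$ is constant near $\bar w$ on the set $S_j(\bar u)=\{(u,z)\in S_j\mid u=\bar u\}$.*

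*Proof.* For $j=0$, (3.8) holds with empty $\eta$. We assume (3.8) at $\bar w\in S_j$. From it we derive the assertion on $M_j$, as well as (3.8) for $j+1$ at an arbitrary point $(\bar w,\bar X,\bar Y)\in S_{j+1}$. Write $A=\Phi_j'$ and $E=E_j$.

Represent $\mathcal I_j(\bar u)$ as in (3.6). The Jacobian of $(\alpha,\eta)$,

$$N=\begin{pmatrix}\alpha'(u)&0\\ \partial\eta/\partial u&\partial\eta/\partial z\end{pmatrix},$$

has full row rank near $\bar w$. The Jacobian of $\varphi(\beta(u))$ with respect to $w$ is $D=\varphi'(\beta)\beta'(u)E$, and $D(\bar w)=0$. By (3.8), there are analytic matrices $U$ and $V$ such that $\Phi_j=U(\alpha,\eta,\varphi)$ and $(\alpha,\eta,\varphi)=V\Phi_j$. Differentiation gives

$$A\equiv U\begin{pmatrix}N\\D\end{pmatrix},\qquad \begin{pmatrix}N\\D\end{pmatrix}\equiv VA\qquad\text{modulo }[\Phi_j]. \tag{3.9}$$

In particular, $\ker A(\bar w)=\ker N(\bar w)$. Since $\partial\eta/\partial z$ is onto, it follows that $E\ker A(\bar w)=\ker\alpha'(\bar u)$.

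We first show that the entries of $\varphi'(\beta)$ belong to $[\Phi_{j+1}]$. This ideal contains the entries of $\Phi_j$ and of $AX$. By (3.9), it therefore contains those of

$$DX=\varphi'(\beta)\,\bigl(\beta'(u)EX\bigr).$$

Now $E\bar X$ is the orthogonal projector onto $\ker\alpha'(\bar u)$, and $\beta'(\bar u)$ maps this subspace onto $\mathbb R^{p-r}$. Hence $\beta'(u)EX$ has full row rank, and thus an analytic right inverse, near the point in question. Multiplying by this inverse proves the claim. With $\mathcal J=[\mathcal I_{j+1}(\bar u),\eta]$, we conclude that

$$[\Phi_{j+1}]=[\mathcal J,\ M_jz_{j+1}-B_j]. \tag{3.10}$$

Next, let $U_1$ be the block of $U$ multiplying $N$, and put $\widetilde A=U_1N$. By (3.9), $\widetilde A\equiv A$ modulo $\mathcal J$. Since $\widetilde A(\bar w)=A(\bar w)$ has the same kernel as the surjective matrix $N(\bar w)$, the matrix $U_1$ has full column rank near $\bar w$. Therefore, for all $w$ near $\bar w$, the rank of $\widetilde A(w)$ is constant, and

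$$\ker\widetilde A(w)\cap\ker E=\{0\}\times\ker\frac{\partial\eta}{\partial z}(w)$$

has constant dimension.

Let $\widetilde M$ be obtained from $M_j$ by replacing $A$ with $\widetilde A$. By (3.4), $\widetilde M$ has constant rank near $\bar w$. Since $\widetilde M\equiv M_j$ modulo $\mathcal J$, and the generators of $\mathcal J$ vanish on $S_j(\bar u)$ near $\bar w$, the assertion on $M_j$ follows.

Finally, $M_j$ can be replaced by $\widetilde M$ in (3.10). The system $\widetilde M(w)z_{j+1}=B_j$ is solvable for every $w$, so the matrices $(\widetilde M,B_j)$ and $\widetilde M$ have the same constant rank. Select a maximal set of rows of $\widetilde M$ that are independent at $\bar w$. By Cramer's rule, every row of $(\widetilde M,B_j)$ is a combination of the selected rows of this matrix, with analytic coefficients. Let $\eta^+$ consist of the selected rows of $\widetilde Mz_{j+1}-B_j$. Then

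$$[\Phi_{j+1}]=[\mathcal I_{j+1}(\bar u),\eta,\eta^+].$$

The Jacobian of $(\eta,\eta^+)$ with respect to $(z,z_{j+1})$ is block triangular with surjective diagonal blocks. This completes the induction. ∎

For a fixed $\bar u$, the increasing chain $\mathcal I_j(\bar u)$ becomes stationary. We need this to happen uniformly in $\bar u$.

**Lemma 3.3.** (a) *For all $p$, $q$, and $d$, there is $k_0$ such that $\mathcal I_k(\bar u)$ is regular for every polynomial mapping $\Phi:\mathbb R^p\to\mathbb R^q$ of degree at most $d$, every $\bar u\in S$, and every $k\ge k_0$.*

(b) *For every analytic $\Phi$ and every $R>0$, there is $k_0$ such that $\mathcal I_k(\bar u)$ is regular for every $\bar u\in S$ with $\|\bar u\|\le R$ and every $k\ge k_0$.*

*Proof.* In case (a), treat the coefficients of $\Phi$ as indeterminates, and let $\mathcal R$ be the ring of real polynomials in these coefficients and $u$. In case (b), let $\mathcal R$ be the ring of analytic germs along the ball $\|u\|\le R$. In both cases $\mathcal R$ is closed under differentiation in $u$. It is Noetherian, by Hilbert's basis theorem or by (F1), respectively.

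For an arbitrary sequence $(r_0,r_1,\dots)$ with entries in $\{0,\dots,p\}$, define finite lists $F_j$ of elements of $\mathcal R$ as follows. Put $F_0=\Phi$, and obtain $F_{j+1}$ by adding to $F_j$ all minors of order $r_j+1$ of $\partial F_j/\partial u$, if there are any. Let $\Omega_j$ be the set of sequences for which $F_j$ and $F_{j+1}$ generate the same ideal of $\mathcal R$.

Membership in $\Omega_j$ depends only on $r_0,\dots,r_j$, so $\Omega_j$ is open in the compact space $\{0,\dots,p\}^{\mathbb N}$. The sets $\Omega_j$ cover this space because $\mathcal R$ is Noetherian. Hence $\Omega_0,\dots,\Omega_{k_0}$ cover it for some $k_0$.

Given $\Phi$ and $\bar u$ as in the statement, let $r_j$ be the rank of $\mathcal I_j(\bar u)$. By induction, $F_j$ generates $\mathcal I_j(\bar u)$, after substitution of the actual coefficients in case (a). Thus $\mathcal I_{j+1}(\bar u)=\mathcal I_j(\bar u)$ for some $j\le k_0$. By (3.7), this ideal is regular and coincides with all subsequent ones. ∎

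**Theorem 3.4.** (a) *For all $p$, $q$, and $d$, there is $k_0$ with the following property. For every polynomial mapping $\Phi:\mathbb R^p\to\mathbb R^q$ of degree at most $d$ and every $k\ge k_0$, all solutions of $\Phi_k(w)=0$ are noncritical. If $S\ne\emptyset$, then there exist $c>0$ and $\sigma>0$, depending on $\Phi$ and $k$, such that*

$$\operatorname{dist}(w,S_k)\le c\,(1+\|w\|)^\sigma\,\|\Phi_k(w)\| \tag{3.11}$$

*for all $w\in\mathbb R^{p_k}$.*

(b) *For every analytic $\Phi:\mathbb R^p\to\mathbb R^q$ and every $R>0$, there is $k_0$ such that, for $k\ge k_0$, all solutions $(u,z)$ of $\Phi_k(w)=0$ with $\|u\|\le R$ are noncritical. If $S\neq\emptyset$, then (3.11) holds, with some $c$ and $\sigma$, for all $w=(u,z)$ with $\|u\|\le R$.*

*Proof.* Take $k_0$ from Lemma 3.3, and put $R=\infty$ in case (a). Let $\bar w\in S_k$ with $\|\bar u\|\le R$. By Lemmas 3.2 and 3.3, we have $[\Phi_k]=[\alpha,\eta]$ at $\bar w$, where $(\alpha,\eta)$ has a surjective derivative. Hence $S_k$ is locally the manifold given by $(\alpha,\eta)=0$, and

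$$\operatorname{dist}(w,S_k)=O(\|(\alpha,\eta)(w)\|)=O(\|\Phi_k(w)\|)\quad\text{as }w\to\bar w.$$

Thus $\bar w$ is noncritical.

To prove (3.11), we argue in the manner of [11]. In case (b), choose a finite $R'>R$ such that $S'=\{w\in S_k\mid\|u\|\le R'\}$ is nonempty. In case (a), put $S'=S_k$. Define

$$\kappa(t)=\sup\left\{\frac{\operatorname{dist}(w,S')}{\|\Phi_k(w)\|}\ \middle|\ \|u\|\le R,\ \|w\|\le t,\ \Phi_k(w)\ne0\right\},$$

with $\sup\emptyset=0$. The quotient is bounded near each point of the compact set where $\|u\|\le R$ and $\|w\|\le t$. Near a point that is not a solution, this follows from continuity. Near a solution, it follows from noncriticality, since $S'$ and $S_k$ coincide there. Thus $\kappa$ is finite, and it is clearly nondecreasing.

The mapping $\Phi_k$ is polynomial in case (a). In case (b) it is polynomial in $z$ with analytic coefficients, and the definition of $\kappa$ involves only $\|u\|\le R'$. Therefore (F2) applies and gives $\kappa(t)\le c(1+t)^\sigma$. As $S'\subset S_k$, this proves (3.11). ∎

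The unknown exponent can be eliminated by introducing the weighted residual

$$\psi(w)=\exp(\|w\|)\,\|\Phi_k(w)\|. \tag{3.12}$$

Wherever (3.11) holds, we have, with a single constant $c'$,

$$\operatorname{dist}(u,S)\le\operatorname{dist}(w,S_k)\le c'\psi(w). \tag{3.13}$$

At an isolated solution, the number of stages is controlled by the exponent of a Hölderian error bound, and analyticity is not needed.

**Theorem 3.5.** *Let $\Phi$ be $k+1$ times continuously differentiable near $\bar u\in S$, and suppose that*

$$\|u-\bar u\|^{k+1}=O(\|\Phi(u)\|)\quad\text{as }u\to\bar u. \tag{3.14}$$

*Then every solution $(\bar u,\bar z)$ of $\Phi_k(w)=0$ is noncritical.*

*Proof.* Assume first that $\Phi$ is analytic. By Lemma 3.2, it suffices to show that $\mathcal I_k(\bar u)$ has rank $p$, since it is then regular.

Say that an ideal has *contact $\nu$* if all its elements are $O(t^\nu)$ along some analytic curve $\gamma$ with $\gamma(0)=\bar u$ and $\gamma'(0)\ne0$. We claim that if $\Delta\mathcal I$ has contact $\nu\ge2$, then $\mathcal I$ has contact $\nu+1$. In the coordinates of (3.6), let the given curve be $(\alpha(t),\beta(t))$. Then $\alpha(t)=O(t^2)$, so $\beta'(0)\ne0$. Also $\varphi'(\beta(t))=O(t^\nu)$, and integration gives $\varphi(\beta(t))=O(t^{\nu+1})$. The curve $(0,\beta(t))$ proves the claim.

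If $\mathcal I_k(\bar u)$ had rank less than $p$, it would have contact 2 along a straight line. Applying the claim $k$ times would give a curve with $\gamma'(0)\neq0$ and $\Phi(\gamma(t))=O(t^{k+2})$, contrary to (3.14).

In the general case, let $P$ be the Taylor polynomial of $\Phi$ of degree $k+1$ at $\bar u$. It also satisfies (3.14). The derivatives of $\Phi-P$ up to order $k$ are $o(\|u-\bar u\|)$. Hence $\Phi_k(u,z)-P_k(u,z)=o(\|u-\bar u\|)$, uniformly for bounded $z$, and both mappings have the same set $S_k(\bar u)$ of zeros over $\bar u$. By the analytic case, near $(\bar u,\bar z)$ we have

$$\operatorname{dist}(w,S_k(\bar u))=O(\|P_k(w)\|)=O(\|\Phi_k(w)\|)+o(\|u-\bar u\|).$$

The last term can be absorbed into the left-hand side, which is at least $\|u-\bar u\|$. ∎

The classical bounds on the number of deflation steps, by the multiplicity [19] or the depth [2], concern solutions isolated over $\mathbb C$. Condition (3.14) involves only real points.

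*Remark* 3.6. Few stages may also suffice for a singular solution set. Let $\Phi(u)=u_1^2-u_2^2u_3$. Off the $u_3$-axis, $\mathcal I_0$ is regular. At nonzero points of this axis, $\mathcal I_1=[u_1,u_2]$. At the origin, $\mathcal I_1=[u_1,u_2^2,u_2u_3]$ and $\mathcal I_2=[u_1,u_2,u_3]$. Hence $\Phi_2(w)=0$ has no critical solutions.

## 4. Newton-type methods with adjusted dual variables.

The set $S_k$ is usually unbounded, and the convergence domains of its points may shrink as $z$ grows. We now show that the weight in (3.12) compensates for this, and that a suitable $z$ can be computed from $u$.

Throughout this section, $\Phi$ is analytic, $S\ne\emptyset$, $0<R<\infty$, and $k$ is such that (3.11) holds for $\|u\|\le R+1$. Theorem 3.4 provides such a $k$.

For $w\notin S_k$, put

$$Q(w,d)=\|\Phi_k(w)+\Phi_k'(w)d\|+\|\Phi_k(w)\|\,\|d\|.$$

Fix $\nu\ge1$, and call a step $d$ *admissible* if $Q(w,d)\le\nu\inf_{d'}Q(w,d')$. The LM step with regularization parameter $\|\Phi_k(w)\|^2$ is admissible with $\nu=\sqrt2$. The LP-N step minimizes the larger of the two terms of $Q$, taken in the maximum norm, so it is admissible with $\nu$ depending only on the dimensions. A sequence that reaches $S_k$ is continued as a constant sequence.

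The first lemma follows the arguments of [4, 21], with attention to the constants.

**Lemma 4.1.** *There is $C>0$ with the following property. Let $w^0=(u^0,z^0)$ satisfy $\|u^0\|\le R$ and $C\psi(w^0)\le1/2$, and let $w^{i+1}=w^i+d^i$ with admissible steps $d^i$. Then $\{w^i\}$ converges Q-quadratically to some $w^*\in S_k$, and, for all $i\ge0$,*

$$\max\{\|\Phi_k(w^i)\|,\|d^i\|\}\le(C\psi(w^0))^{2^i},\qquad \|w^i-w^*\|\le2\,(C\psi(w^0))^{2^i}. \tag{4.1}$$

*Proof.* Recall that $\Phi_k$ is polynomial in $z$. Together with (3.11), this gives $c_1\ge1$ and $\sigma_1>0$, independent of $w^0$, such that $K=c_1(1+\|w^0\|)^{\sigma_1}$ satisfies

$$\operatorname{dist}(w,S_k)\le K\|\Phi_k(w)\|\ \text{ if }\|w-w^0\|\le1,\qquad \|\Phi_k''(w)\|\le K\ \text{ if }\|w-w^0\|\le2.$$

Put $\Gamma=4\nu^2K^7$. Let $\|w-w^0\|\le1$ and $\rho=\|\Phi_k(w)\|\in(0,1/\Gamma]$. The step $\hat d$ to a nearest point of $S_k$ has $\|\hat d\|\le K\rho\le1$. Hence

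$$Q(w,\hat d)\le\tfrac12K^3\rho^2+K\rho^2\le2K^3\rho^2.$$

For an admissible step $d$ we obtain

$$\|d\|\le2\nu K^3\rho\le\Gamma\rho\le1,\qquad \|\Phi_k(w+d)\|\le2\nu K^3\rho^2+\tfrac12K\|d\|^2\le\Gamma\rho^2.$$

Since $\Gamma$ grows polynomially in $\|w^0\|$, there is $C$, independent of $w^0$, with $\Gamma\le C\exp(\|w^0\|)$. Put $\rho_i=\|\Phi_k(w^i)\|$, so that $\Gamma\rho_0\le C\psi(w^0)\le1/2$. By induction,

$$\|d^i\|\le\Gamma\rho_i,\qquad\Gamma\rho_{i+1}\le(\Gamma\rho_i)^2\le\tfrac12\Gamma\rho_i,$$

and the iterates stay within distance $2\Gamma\rho_0\le1$ of $w^0$. Thus they converge to some $w^*\in S_k$, with $\|w^i-w^*\|\le2\Gamma\rho_i$. This gives (4.1). Finally, $\|w^{i+1}-w^*\|\le2\Gamma^2\rho_i^2=O(\|w^i-w^*\|^2)$. ∎

We next define the adjusting function. For $u\notin S$ and $\tau>0$, put $w_0^\tau=u$. Successively for $j=0,\dots,k-1$, put $w_{j+1}^\tau=(w_j^\tau,z_{j+1}^\tau)$, where $z^\tau_{j+1}$ solves the linear least-squares problem

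$$\underset{\zeta}{\text{minimize}}\quad\|M_j(w_j^\tau)\zeta-B_j\|^2+\tau^2\|\zeta\|^2. \tag{4.2}$$

Among the finitely many $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\min\{1,\|\Phi(u)\|^2\}$, choose one minimizing $\psi(w_k^\tau)$. Denote the corresponding point $w_k^\tau$ by $\widetilde w(u)$.

**Lemma 4.2.** *For every $\bar u\in S$, it holds that $\psi(\widetilde w(u))=O(\|u-\bar u\|)$ as $u\to\bar u$, $u\notin S$.*

*Proof.* Let $\|u-\bar u\|\le\tau\le1$. The constants below are independent of $u$ and $\tau$. We show by induction that there are $\bar w_j\in S_j(\bar u)$ with

$$\bar w_j=O(1),\qquad w_j^\tau-\bar w_j=O(\tau). \tag{4.3}$$

For $j=0$, take $\bar w_0=\bar u$. Suppose that (4.3) holds for $j$, and put $\bar M=M_j(\bar w_j)$. By Lemma 3.2, the rank of $M_j$ is locally constant on the closed set $S_j(\bar u)$. Its pseudoinverse is therefore continuous on this set, and $\bar M^\dagger=O(1)$.

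The matrix $\zeta=\bar M^\dagger B_j$ solves $\bar M\zeta=B_j$, so the objective in (4.2) is $O(\tau^2)$ at this $\zeta$. Consequently,

$$z_{j+1}^\tau=O(1),\qquad M_j(w_j^\tau)z_{j+1}^\tau-B_j=O(\tau).$$

By (4.3), also $\bar Mz_{j+1}^\tau-B_j=O(\tau)$. Hence (4.3) holds for $j+1$ with

$$\bar w_{j+1}=\bigl(\bar w_j,\ z_{j+1}^\tau-\bar M^\dagger(\bar Mz_{j+1}^\tau-B_j)\bigr).$$

It follows that $\psi(w_k^\tau)=O(\tau)$. For $u$ close to $\bar u$ we have $\|\Phi(u)\|^2\le\|u-\bar u\|\le1$. One of the values of $\tau$ being tried then lies between $\|u-\bar u\|$ and $2\|u-\bar u\|$, which completes the proof. ∎

The following algorithm attaches this local procedure to an arbitrary outer method for (2.1).

---
**Algorithm 4.1** Acceleration of an outer method

1: Take the next iterate $u$ of the outer method. If $\Phi(u)=0$, stop.

2: Set $w^0=\widetilde w(u)$ and $i=0$.

3: If $\Phi_k(w^i)=0$, stop. Otherwise, compute an admissible step $d^i$.

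4: If $\max\{\|\Phi_k(w^i)\|,\|d^i\|\}>2^{-2^i}$, discard the inner iterates and return to step 1.

5: Set $w^{i+1}=w^i+d^i$, replace $i$ by $i+1$, and return to step 3.

---

**Theorem 4.3.** *Let $\Phi$ be analytic, let $S\ne\emptyset$ and $0<R<\infty$, and let $k$ be such that (3.11) holds for $\|u\|\le R+1$.*

(a) *There is $\delta>0$ such that, whenever $\|u\|\le R$ and $0<\|\Phi(u)\|\le\delta$, the iterates generated by admissible steps from $w^0=\widetilde w(u)$ converge Q-quadratically to some $w^*\in S_k$, with*

$$\|w^i-w^*\|\le2^{1-2^i}\quad\text{for all }i. \tag{4.4}$$

(b) *Let $\bar u$ be an isolated solution with $\|\bar u\|<R$. Let $u^+$ be the $u$-component of the point reached from $\widetilde w(u)$ by one admissible step. Then $u^+-\bar u=O(\|u-\bar u\|^2)$ as $u\to\bar u$, $u\neq\bar u$.*

(c) *Suppose that the sequence of the outer method has an accumulation point $\bar u\in S$ with $\|\bar u\|<R$. Then Algorithm 4.1 executes step 1 finitely many times. It either stops at a solution or generates iterates converging to some $w^*\in S_k$ and satisfying (4.4).*

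*Proof.* There is $\delta>0$ such that $C\psi(\widetilde w(u))\le1/2$ for all $u$ as in (a). Otherwise, points violating this inequality would accumulate at a solution, contrary to Lemma 4.2. Now (a) follows from Lemma 4.1.

In (b), Lemma 4.2 and (4.1) give $\|w^0-w^*\|=O(\|u-\bar u\|)$. For $u$ close to $\bar u$, the $u$-component of $w^*$ is therefore $\bar u$. It remains to apply (4.1) with $i=1$.

In (c), some outer iterate either belongs to $S$ or satisfies the hypothesis of (a). By (4.1), an inner run started from such an iterate is never discarded. Hence step 1 is executed finitely many times. If the last inner run is infinite, it passes the test in step 4 for every $i$. Its steps are then summable and its residuals tend to zero. Summing the bounds on the steps gives (4.4). ∎

The bound (4.4) is uniform, even near points where parts of $S$ with different degeneracy meet. Assertion (b) describes a purely primal iteration, in the spirit of [5, section 4], that is Q-quadratic on a full neighborhood of an isolated solution of any degeneracy.

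## 5. When one stage is enough.

For problem (2.3), a much smaller reformulation works under a weak second-order condition. It needs no analyticity and contains only first derivatives of the data.

Eliminating $X$ from the first stage gives an equation of the form $AA^\top Y=A$, which is solvable for every matrix $A$. We apply it to the Jacobian $A(x,s)$ of the mapping $(x,s)\mapsto(h(x),\,g(x)+s\circ s)$, and to the scalars $s_i$ and $v_i$:

$$A(x,s)A(x,s)^\top Y=A(x,s),\qquad s_i^2a_i=s_i,\qquad v_i^2b_i=v_i,\quad i=1,\dots,m. \tag{5.1}$$

Write (2.4) and (5.1) together as $G(w)=0$, where now $w=(x,\lambda,s,v,Y,a,b)$. This square system is an exact reformulation of the KKT conditions.

For a stationary point $\bar x$, let $\mathcal M(\bar x)$ be its set of KKT multipliers, and put

$$T=\{\xi\mid h'(\bar x)\xi=0,\ \langle g_i'(\bar x),\xi\rangle=0\text{ whenever }g_i(\bar x)=0\}.$$

We impose the condition

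$$\forall\,\xi\in T\setminus\{0\}\quad\exists\,(\lambda,\mu)\in\mathcal M(\bar x):\qquad \frac{\partial^2L}{\partial x^2}(\bar x,\lambda,\mu)\xi\notin T^\perp. \tag{5.2}$$

Since $T$ lies in the critical cone, (5.2) follows from the second-order sufficient condition, even in its weak form where the multiplier may depend on the direction. For equality constraints, it also follows from the existence of one noncritical multiplier.

**Theorem 5.1.** *Let $f$, $h$, and $g$ be twice continuously differentiable near a stationary point $\bar x$ of (2.3), and let (5.2) hold. Then every solution $\bar w$ of $G(w)=0$ with $x$-component $\bar x$ is noncritical, and $\|x-\bar x\|=O(\|G(w)\|)$ as $w\to\bar w$.*

*Proof.* Put $\bar\mu=\bar v\circ\bar v$ and $\bar A=A(\bar x,\bar s)$. Let $\dot w=(\xi,\dot\lambda,\dot s,\dot v,\dot Y,\dot a,\dot b)\in\ker G'(\bar w)$. We first show that $\xi=0$.

The scalar equations in (5.1) give $\dot s_i=0$ if $\bar s_i=0$, and $\dot v_i=0$ if $\bar v_i=0$. The linearization of (2.4) then yields

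$$\xi\in T,\qquad\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda,\bar\mu)\xi\in T^\perp. \tag{5.3}$$

The matrix equation in (5.1) reads $AX=0$ with $X=I-A^\top Y$, and $\bar X$ is the orthogonal projector onto $\ker\bar A$. Its linearization $\dot A\bar X+\bar A\dot X=0$ shows that

$$\langle y,\dot A\omega\rangle=0\quad\text{for all }y\in\ker\bar A^\top,\ \omega\in\ker\bar A. \tag{5.4}$$

Take any $(\lambda,\mu)\in\mathcal M(\bar x)$ and $\xi'\in T$. Then $y=(\lambda-\bar\lambda,\mu-\bar\mu)\in\ker\bar A^\top$, and there is $s'$ with $\omega=(\xi',s')\in\ker\bar A$. For every $i$ we have $(\mu_i-\bar\mu_i)\dot s_i=0$. Hence (5.4) becomes

$$\langle\lambda-\bar\lambda,h''(\bar x)[\xi,\xi']\rangle+\langle\mu-\bar\mu,g''(\bar x)[\xi,\xi']\rangle=0.$$

Thus the second inclusion in (5.3) holds for every multiplier, and (5.2) gives $\xi=0$. The linearization of $g(x)+s\circ s=0$ now gives $\dot s_i=0$ also when $\bar s_i\neq0$.

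Let $\mathcal N$ be the set of solutions near $\bar w$ with $x=\bar x$, $s=\bar s$, and $v_i=0$ whenever $\bar v_i=0$. This is a smooth manifold, parametrized as follows. The pair $(\lambda,\mu)$ ranges locally over the affine set on which $\frac{\partial L}{\partial x}(\bar x,\lambda,\mu)=0$ and $\mu_i=0$ whenever $\bar v_i=0$. The matrix $Y$ ranges over the solutions of $\bar A\bar A^\top Y=\bar A$. Furthermore, $v_i=\operatorname{sign}(\bar v_i)\sqrt{\mu_i}$ and $b_i=1/v_i$ if $\bar v_i\ne0$, while $a_i=1/\bar s_i$ if $\bar s_i\ne0$. The other $a_i$ and $b_i$ are free.

With $\xi=0$ and $\dot s=0$, the equations $G'(\bar w)\dot w=0$ are precisely the linearizations of these relations. Hence $\ker G'(\bar w)$ is the tangent space of $\mathcal N$ at $\bar w$.

It follows that $\operatorname{dist}(w,\mathcal N)=O(\|G(w)\|)$ as $w\to\bar w$. Otherwise, there would be points $w^i\to\bar w$, with nearest points $\hat w^i\ne w^i$ in $\mathcal N$, such that $G(w^i)-G(\hat w^i)=o(\|w^i-\hat w^i\|)$. Any accumulation point of $(w^i-\hat w^i)/\|w^i-\hat w^i\|$ would be a unit vector normal to $\mathcal N$ at $\bar w$ and lying in $\ker G'(\bar w)$, which is impossible. Both assertions follow. ∎

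If the second derivatives are locally Lipschitz-continuous, the results of [4, 21] apply. The LM and LP-N methods for $G(w)=0$ then converge quadratically near each of these solutions, including those whose multiplier is critical for (2.3).

## 6. Limits of reformulating and of adjusting.

Our construction uses derivatives of increasing order, and its new unknowns can be large. Neither feature can be avoided, even in one variable.

By a *rule of order $k$* we mean a locally Lipschitz-continuous mapping $\Theta$ between finite-dimensional spaces that assigns to each polynomial $\phi:\mathbb R\to\mathbb R$ the system

$$G_\phi(u,z)=\Theta\bigl(u,z,\phi(u),\phi'(u),\dots,\phi^{(k)}(u)\bigr)=0.$$

The rule is *exact* if, for every $\phi$, the $u$-components of the zeros of $G_\phi$ are precisely the zeros of $\phi$. The passage from $\Phi$ to $\Phi_k$ is an exact rule of order $k$.

**Proposition 6.1.** *Consider any exact rule of order $k$.*

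(a) *For all but countably many $a\in\mathbb R$, every zero of $G_\phi$ with $\phi(u)=(u-a)^{k+2}$ is critical.*

(b) *Let $\phi_t(u)=u^2-t^2$, and suppose that $G_{\phi_0}$ has no critical zeros. If $G_{\phi_t}(t,z_t)=0$ for $t>0$, then $\|z_t\|\to\infty$ as $t\to0$.*

*Proof.* (a) Let $Z=\{(u,z)\mid\Theta(u,z,0,\dots,0)=0\}$. Suppose that $(a,\bar z)$ is a noncritical zero of $G_\phi$. It belongs to $Z$, and for nearby $(u,z)\in Z$ we have

$$|u-a|=O(\|G_\phi(u,z)\|)=O(|u-a|^2),$$

so that $u=a$. Hence some ball with rational center and radius meets $Z$, and does so only in points with first coordinate $a$. There are only countably many such balls.

(b) Otherwise, $z_t\to\bar z$ along a sequence $t\to0$, and $(0,\bar z)$ is a zero of $G_{\phi_0}$. Along this sequence $G_{\phi_0}(t,z_t)=O(t^2)$, while the distance from $(t,z_t)$ to the zero set of $G_{\phi_0}$ is at least $t$. Thus $(0,\bar z)$ is critical, a contradiction. ∎

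By (a), no exact rule of order $k$ allows the exponent $k+1$ in Theorem 3.5 to be replaced by $k+2$.

Finally, we compare reformulation with the selection of a noncritical multiplier. With inequality constraints, critical multipliers may fill open sets, and selection is intractable.

**Proposition 6.2.** *It is NP-hard to decide whether a given stationary point of (2.3) has a noncritical multiplier. This holds even when $f$ and $h$ are quadratic, the inequalities are sign constraints, and (5.2) is satisfied.*

*Proof.* Take an instance of 3-SAT with $l$ variables. For the $i$th literal of a clause $c$, put $\ell_{ci}(\lambda)=\lambda_j$ if the literal is the $j$th variable, and $\ell_{ci}(\lambda)=-\lambda_j$ if it is its negation. Introduce unknowns $x_{c0},\dots,x_{c3}\ge0$ and free unknowns $y_{c1},y_{c2},y_{c3}$. Define $f$ and $h$ by the following identity in $\lambda$:

$$f+\langle\lambda,h\rangle=\sum_c\sum_{i=1}^3\Bigl(\tfrac12y_{ci}^2+y_{ci}\bigl(x_{ci}+\ell_{ci}(\lambda)x_{c0}\bigr)\Bigr). \tag{6.1}$$

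The origin is stationary, and its multipliers are the pairs $(\lambda,0)$ with $\lambda\in\mathbb R^l$. Here $T=\{(x,y)\mid x=0\}$, and the Hessian of the Lagrangian restricted to $T$ is the identity. So (5.2) holds.

By [15, Definition 1.41], $(\lambda,0)$ is critical exactly when the quadratic form (6.1) has a nonzero KKT point $(x,y)$ subject to $x\ge0$. Stationarity in $y$ gives $y_{ci}=-(x_{ci}+\ell_{ci}(\lambda)x_{c0})$. Complementarity in $x$ then gives $\|y\|^2=0$. The KKT points are therefore the points with $y=0$, $x\ge0$, and $x_{ci}=-\ell_{ci}(\lambda)x_{c0}$.

A nonzero such point exists exactly when some clause has $\ell_{ci}(\lambda)\le0$ for $i=1,2,3$. Hence the signs of a noncritical $\lambda$ define a satisfying assignment. Conversely, every satisfying assignment gives a noncritical $\lambda\in\{-1,1\}^l$. ∎

For all these instances, Theorem 5.1 makes every solution of $G(w)=0$ over the origin noncritical, without any search.

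## 7. Conclusions.

Every polynomial system has an exact reformulation, given by a fixed formula, in which no solution is critical. If the system is solvable, the weighted residual of this reformulation satisfies a global Lipschitzian error bound. The same holds for analytic systems over bounded sets. With an explicit adjustment of the new unknowns, standard Newton-type methods converge quadratically from a full neighborhood of any bounded part of the solution set.

The number of stages and the constants in Theorem 3.4 are not estimated here. Nothing is asserted about stationary points of $\|\Phi_k\|^2$ that are not solutions, which is why Algorithm 4.1 relies on an outer method. It remains to determine how small a reformulation without critical solutions can be, and how the system of section 5 performs numerically.
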